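# How Gracefully Lagrange Multiplier Models Fail: Optimal Violation Bounds for Heavily-Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learning problem has too many constraints to give each its own Lagrange multiplier, the multipliers can be produced by a model. Narasimhan et al. (2020) showed that equilibria of the resulting game are nearly optimal and nearly feasible. Their measure of feasibility, however, controls individual constraints only under assumptions on the model's flexibility. We remove these assumptions and determine the best possible guarantee. For any bounded problem, we construct a multiplier model that is about $k$ times the size of the primal model and gives no constraint more than $B$ times the average weight. At its equilibria, the worst $\beta$ fraction of the constraints has mean violation

$$O\left(\frac{\log(e/\beta)}{\min\{k,\sqrt{k\log B}\}}\right)$$

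plus the optimization error, simultaneously for all $\beta\ge 1/B$. We prove a matching lower bound for every multiplier model of comparable size and sampling variance, whatever its architecture. We also find, up to a constant factor, the number of constraints at which this limit takes effect.

## 1 Introduction

Constraints are a standard way to state what a learned model must do besides being accurate. Some requirements generate a great many of them: one for each intersection of protected groups, say, or one for each query that a ranker might receive. Narasimhan, Cotter, Zhou, Wang and Guo [1] proposed handling such problems with a *multiplier model*, which computes the Lagrange multiplier of each constraint from its features.

Their main theorem states that an approximate mixed Nash equilibrium of the resulting Lagrangian is $\sqrt\epsilon$-optimal and has violation at most $G\sqrt\epsilon+\epsilon$, where $G$ bounds the range of the objective. Violation is measured by a function $\Phi$ that must be dominated by the largest penalty the model can impose. For a small model, this lets slack constraints cancel violated ones. A single shared multiplier, for example, can report no violation while half of the constraints fail badly. The examples in [1] that avoid cancellation assume that the model can reproduce exactly the violation pattern of every stochastic classifier.

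In their experiments, the percentiles of the violations worsen gradually as the model shrinks. They call this *failing gracefully*, and leave a precise version as an open problem.

We give such a version in terms of two resources. One is the size of the multiplier model, measured as a multiple $k$ of the size of the primal model. The other is its *spread* $B$, the factor by which it can inflate the second moment of an estimate based on a randomly sampled constraint. Both matter: a model that simply names one constraint is tiny, but optimizing it is a search for the most violated constraint.

This paper has four contributions: (i) in Section 3, we show how to refine any multiplier model using $k$ extra units; (ii) in Section 5, we prove that equilibria of the refined model satisfy both conclusions of the theorem of [1], together with a bound on every percentile of the violations up to $1-1/B$, with no flexibility, convexity or Slater assumption; (iii) in Section 5.1, we obtain the same percentile bound by an algorithm that needs no concavity in the multiplier parameters; (iv) in Section 5.2, we prove that the bound is optimal in $k$, $B$ and $\beta$ jointly, over all multiplier models, when $\beta\le1/10$ and the problem is large enough.

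## 2 Related Work

The passage from approximate equilibria to optimality and feasibility appears in Agarwal et al. [2] and Cotter et al. [3], and was extended to multiplier models in [1]. We reuse that step unchanged. Kearns et al. [4] and Hébert-Johnson et al. [5] enforce fairness over a given class of groups. We ask instead how large such a class must be to control the constraints inside the groups.

Boero et al. [6] study pointwise constraints with one multiplier per sample. The closest recent result is that of Boero, Nixon and Ribeiro [7], who parameterize the multipliers. Their bound on the mean positive violation involves the square root of the model's error in approximating an optimal multiplier. It assumes a strongly convex objective loss, convex Lipschitz constraint losses, a nearly convex hypothesis class and a Slater condition, and it gives no rate in the size of the model. Unlike us, they treat deterministic predictors and sampling error.

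Our upper bound builds on two known ideas. The first is Maurey's sampling argument [8], which underlies Barron's approximation theorem [9] and, combined with thresholding, the dense model theorem [10]. In our setting it gives the rate $\sqrt{\log(e/\beta)/k}$. The second is the use of Riesz products. Lee [11], generalizing a result of Bloom [12], showed that a density $w$ can be simulated to accuracy $\eta$ by a mixture of Riesz products of degree about $\mathrm{Ent}(w)/\eta$. This corresponds to the rate $\log(e/\beta)/k$ when the spread is unrestricted. We do not claim these two endpoint rates as new. What is new is the rate at general spread, and its optimality over all models.

A rate of the same shape, $\max\{1/k,1/\sqrt{k\log n}\}$, is known for a different problem: estimating the distribution of the biases of $n$ coins from $k$ tosses each [13].

Related lower bounds concern iterations of Lagrangian methods [14], advice in dense model theorems [15], and the hardcore theorem [16]. Like [14], we use a random matrix. Our proof also uses a finite-sample form of the level-one inequality [17] and the blocking argument of Montgomery-Smith [18].

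## 3 Modeling Lagrange Multipliers

The constraints are indexed by a probability space $(\mathcal X,\mathcal D)$. When there are $m$ of them, $\mathcal D$ is uniform on $[m]$. The problem is

$$\underset{\theta\in\Theta}{\operatorname{minimize}}\ g(\theta)\quad\text{s.t.}\quad h(\theta;x)\le0\ \text{ for all }x\in\mathcal X. \tag{1}$$

We assume that it is feasible, with optimal value $g^\star$, that $h$ is bounded, and that $\sup g-\inf g\le G$ for some $G>0$. Functions are jointly measurable, and logarithms are natural. We write $\langle u,v\rangle=\mathbb E_{x\sim\mathcal D}[u(x)v(x)]$, and take norms with respect to $\mathcal D$. The sum over constraints in [1] differs from this average only by a rescaling of the multipliers.

We identify a multiplier model with the set $\Lambda$ of non-negative integrable functions that it can output, up to null sets. As in [1], we always assume $0\in\Lambda$. The **spread** of $\Lambda$ is the supremum of $\|\lambda\|_2^2/\|\lambda\|_1^2$ over its nonzero elements.

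For a distribution $\mu$ on $\Theta$ (a stochastic classifier) and a radius $R>0$, let

$$g(\mu)=\mathbb E_{\theta\sim\mu}\,g(\theta),\qquad z_\mu(x)=\mathbb E_{\theta\sim\mu}\,h(\theta;x),\qquad \mathcal L(\mu,\lambda)=g(\mu)+R\langle\lambda,z_\mu\rangle .$$

Let $\pi$ be a distribution on $\Lambda$ with $\mathbb E_\pi\|\lambda\|_1<\infty$. The pair $(\mu,\pi)$ is an *$\eta$-approximate mixed Nash equilibrium* if

$$\sup_{\lambda\in\Lambda}\mathcal L(\mu,\lambda)-\inf_{\theta\in\Theta}\mathbb E_{\lambda\sim\pi}\,\mathcal L(\theta,\lambda)\le\eta. \tag{2}$$

**Units:** A family $\mathcal F$ of functions $\mathcal X\to[-1,1]$ is a family of *units with scale $H>0$* if every $z_\mu$ equals $H\,\mathbb E_{f\sim\nu}f$ for some distribution $\nu$ on $\mathcal F$. Such a family always exists. For any $H\ge\sup|h|$, we may take the *canonical units* $h(\theta;\cdot)/H$, $\theta\in\Theta$.

**Ranked products:** For a bounded score $W:\mathcal X\to\mathbb R$ and $p\in(0,1]$, let

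$$\operatorname{top}_p(W)=\tfrac1p\big(\mathbf 1\{W>\tau\}+\kappa\,\mathbf 1\{W=\tau\}\big),$$

where $\tau\in\mathbb R$ and $\kappa\in[0,1]$ are chosen to make the mean equal to one. This is a multiplier shared by the highest-scoring $p$ fraction of the constraints. Given integers $k\ge1$ and $B\ge3$, set

$$r=\min\{k,\sqrt{k\log B}\},\qquad a=\frac r{2k},\qquad P=\Big\{\frac{j}{kB}: j=k,k+1,\dots,kB\Big\}. \tag{3}$$

The *ranked product model* is

$$\Lambda_{k,B}=\{0\}\cup\Big\{\operatorname{top}_p\Big(\prod_{j=1}^k(1+af_j)\Big):\ f_1,\dots,f_k\in\mathcal F,\ p\in P\Big\}. \tag{4}$$

Its nonzero elements have mean one and are bounded by $B$, so its spread is at most $B$. With canonical units, its parameters are $k$ primal parameter vectors and the scalar $p$. If $\Theta$ is finite, it therefore has at most $kB|\Theta|^k$ nonzero elements.

**Refining a given model:** Let $\Lambda$ be any model. For nonzero $\lambda\in\Lambda$, let $\mathcal D_\lambda$ have density $\lambda/\|\lambda\|_1$ with respect to $\mathcal D$. The *refinement* $\Lambda[k,B]$ consists of $0$ and all products $\lambda w$, where $\lambda\in\Lambda$ is nonzero and $w$ belongs to the ranked product model built for $\mathcal D_\lambda$. It contains $\Lambda$, because $\operatorname{top}_1=1$. The refinement of the single shared multiplier $\{0,1\}$ is $\Lambda_{k,B}$.

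## 4 Simple Example: Product Multiplier Model

To see why products help, first omit the ranking. Take $H=1$, choose any $a\in(0,1/2]$, and use the multipliers $W/\|W\|_1$ with $W=\prod_{j\le k}(1+af_j)$. Suppose that none of them detects a violation in $z=\mathbb E_{f\sim\nu}f$, so that $\langle W,z\rangle\le0$ for every $W$. Averaging over independent $f_j\sim\nu$ gives

$$\mathbb E_x\big[z(1+az)^k\big]\le0 .$$

The integrand is never below $-1/(eak)$. Hence, for $t>0$,

$$\mathcal D(z\ge t)\le\frac{1}{eakt\,(1+at)^k}.$$

All but a $\beta$ fraction of the constraints are therefore violated by at most $O(\log(e/\beta)/(ak))$. No single multiplier has to approximate the violation pattern, since only an average of multipliers enters the argument. This is the Riesz product mechanism of [11].

**Discussion:** The spread of this model can be exponential in $ak$. A spread budget of $B$ thus forces $ak=O(\min\{k,\log B\})$. For independent random units, however, the relative second moment of $W(x)$ is only $e^{O(a^2k)}$. The ranked product model takes advantage of this. It chooses $a^2k$ as large as a constant times $\log B$, and enforces the spread bound by using only level sets of mass at least $1/B$. The main step of our proof shows that the smaller level sets can be discarded.

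## 5 Algorithm & Analysis

We measure violations by the conditional value at risk [19], which makes no reference to the multiplier model.

**Definition 1. (Tail violation)** *For $\beta\in(0,1]$, let $\operatorname{CVaR}_\beta(z)=\langle\operatorname{top}_\beta(z),z\rangle$ be the mean of $z$ over the worst $\beta$ fraction of the constraints. We write $\operatorname{CVaR}_\beta(z;\mathcal D')$ when $\mathcal D'$ replaces $\mathcal D$.*

At most a $\beta$ fraction of the constraints exceed $\operatorname{CVaR}_\beta(z)$, so this quantity also bounds the percentiles reported in [1]. The next lemma shows that randomly drawn ranked products expose a large tail violation.

**Lemma 1.** *Let $z=\mathbb E_{f\sim\nu}f$ for a distribution $\nu$ on functions $\mathcal X\to[-1,1]$. Draw $J$ independent tuples from $\nu^k$, and form the product $W=\prod_j(1+af_j)$ of each, with $a$ as in Equation 3. Let $\widehat\Phi$ be the largest value of $\langle\operatorname{top}_p(W),z\rangle$ over these products and over $p\in P$. With probability at least $1-(1+\log B)e^{-J/B}$,*

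$$\operatorname{CVaR}_\beta(z)\le\widehat\Phi+\frac{6\log(23/\beta)}{r}\qquad\text{for all }\beta\in[1/B,1].$$

*Proof.* See Appendix A. □

Our main result follows from this lemma.

**Theorem 1.** *Let $\Lambda$ be any multiplier model, let $\epsilon>0$, and set $R=1/\sqrt\epsilon$. Let $(\mu,\pi)$ be an $R\epsilon$-approximate mixed Nash equilibrium for $\Lambda[k,B]$, or for any model containing it. Then*

$$g(\mu)\le g^\star+\sqrt\epsilon,\qquad\sup_{\lambda\in\Lambda}\langle\lambda,z_\mu\rangle\le G\sqrt\epsilon+\epsilon. \tag{5}$$

*Moreover, for every nonzero $\lambda\in\Lambda$ and every $\beta\in[1/B,1]$,*

$$\operatorname{CVaR}_\beta(z_\mu;\mathcal D_\lambda)\le\frac{G\sqrt\epsilon+\epsilon}{\|\lambda\|_1}+\frac{6H\log(23/\beta)}{r}. \tag{6}$$

*In particular, for any model containing $\Lambda_{k,B}$ and every $\beta\in[1/B,1]$,*

$$\operatorname{CVaR}_\beta(z_\mu)\le G\sqrt\epsilon+\epsilon+\frac{6H\log(23/\beta)}{\min\{k,\sqrt{k\log B}\}}. \tag{7}$$

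*Proof.* See Appendix A. □

Equation 5 is the conclusion of [1, Theorem 1], since each violation function allowed there is at most the supremum shown. Equations 6 and 7 are the improvement. Wherever $\Lambda$ controls an average over a group of constraints, its refinement controls the tail within that group. None of the bounds depends on the number of constraints.

Write $\epsilon'=G\sqrt\epsilon+\epsilon$. Equation 7 implies, for all $t\ge0$,

$$\mathcal D(z_\mu>\epsilon'+t)\le\max\Big\{\frac1B,\ 23e^{-rt/(6H)}\Big\},\qquad \|(z_\mu)_+\|_1\le\max\Big\{\frac HB,\ \epsilon'+\frac{19H}r\Big\}. \tag{8}$$

The second quantity is the $L_1$ violation, which [1] controls by assuming that the model can output the indicator of the violated set of every stochastic classifier.

**Table 1:** Order of the tail violation with $k$ units and spread at most $B$, for $H=1$ and $\ell=\log(e/\beta)$. All entries are capped at one, and the optimization error is omitted.

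| Argument | Tail violation |
|---|---|
| Maurey sampling and thresholding | $\sqrt{\ell/k}$ |
| Normalized Riesz products (Section 4) | $\ell/\min\{k,\log B\}$ |
| Ranked products (Theorem 1) | $\ell/\min\{k,\sqrt{k\log B}\}$ |
| Lower bound for all models (Theorem 3) | $\ell/\min\{k,\sqrt{k\log B}\}$ |

Table 1 compares the rates. When $\log B\le k$, the gain over sampling is a factor of order $\sqrt{(\log B)/\ell}$. For fixed $\beta$ and $\log B\approx\sqrt k$, both earlier arguments give $k^{-1/2}$, while the optimal rate is $k^{-3/4}$.

**Neural multiplier models:** Suppose that $x$ is a feature vector, and that the signs of affine functions of $x$ are units with scale $H$. This is a condition of the kind studied by Barron [9]. The product $W$ is then increasing in the number $n(x)$ of units equal to $+1$, so

$$\operatorname{top}_p(W)(x)=p^{-1}\min\{1,(n(x)-\tau')_+\}$$

for some real $\tau'$. This is a network with one hidden layer of $k$ threshold units and a clipped output. With $\log B\ge k$, Equation 7 shows that these networks enforce the constraints at rate $1/k$ in any dimension, whereas Barron's approximation rate is $1/\sqrt k$.

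### 5.1 Algorithm

The convergence argument in [1] assumes that the multipliers are concave in their parameters. Lemma 1 lets us avoid this, because the multiplier player can draw its units from its opponent's current strategy. We combine this with Polyak's rule of switching between the objective and a violated constraint [20].

The $\theta$-player uses a no-regret learner instead of best response. We use canonical units, and assume that expectations are computed exactly.

**Algorithm 1.** For $t=1,\dots,T$:

1. Obtain a distribution $\mu_t$ from the learner.
2. Draw $J$ tuples from $\mu_t^k$. Among the multipliers $\operatorname{top}_p(W)$, $p\in P$, built from them, let $\lambda_t$ maximize $\langle\lambda,z_{\mu_t}\rangle$.
3. If $\langle\lambda_t,z_{\mu_t}\rangle>H\epsilon$, give the learner the loss $c_t(\theta)=\langle\lambda_t,h(\theta;\cdot)\rangle/H$. Otherwise, *accept* $\mu_t$ and give the learner $c_t(\theta)=g(\theta)/G$.

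Return the accepted distribution with the smallest objective value.

**Theorem 2.** *Suppose that, whenever each loss takes values in an interval of length two, the learner guarantees*

$$\sum_{t=1}^T\mathbb E_{\theta\sim\mu_t}c_t(\theta)-\inf_{\theta\in\Theta}\sum_{t=1}^Tc_t(\theta)<\epsilon T.$$

*Let $\delta\in(0,1)$ and $J\ge B\log(T(1+\log B)/\delta)$. Then Algorithm 1 returns a distribution $\mu$ with $g(\mu)\le g^\star+G\epsilon$. With probability at least $1-\delta$,*

$$\operatorname{CVaR}_\beta(z_\mu)\le H\epsilon+\frac{6H\log(23/\beta)}r\qquad\text{for all }\beta\in[1/B,1].$$

*Proof.* See Appendix A. □

For finite $\Theta$, exponential weights has regret at most $\sqrt{2T\log|\Theta|}$ [21, Theorem 2.2], so $T>2\epsilon^{-2}\log|\Theta|$ rounds suffice.

### 5.2 Lower Bound

To cover models with real parameters, we count multipliers up to a resolution. Normalize each nonzero element of $\Lambda$ to have mean one. The **$\Delta$-size** of $\Lambda$ is the least number of these normalized multipliers needed to approximate all of them within $L_1$ distance $\Delta$. It is at most the number of nonzero elements of $\Lambda$.

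**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $k,B,N,m$ be positive integers and let $1/B\le\beta\le1/10$. Suppose that*

$$N\ge(kB)^C,\qquad m\ge\frac{CBk\log N}{\log(1/\beta)},$$

*and set*

$$\Delta=c\min\left\{1,\ \frac{\log(1/\beta)}{\min\{k,\sqrt{k\log B}\}}\right\}.$$

*There is a strictly feasible system of $m$ constraints, with $|\Theta|=N+1$ and $|h|\le1$, such that the following hold for every multiplier model with spread at most $B$ and $\Delta$-size at most $N^{2k}$.*

*(a) There is an objective $g:\Theta\to\{0,1\}$ such that, for every $R>0$, every $\Delta$-approximate mixed Nash equilibrium violates more than $\beta m$ constraints by more than $\Delta$.*

*(b) For the objective $g=0$ and every $R>0$, some exact equilibrium does so.*

*Both conclusions persist if non-negative combinations of the model's multipliers are added to it.*

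*Proof.* See Appendix B. □

On this system, $\Lambda_{k,B}$ has at most $kB(N+1)^k\le N^{2k}$ nonzero elements. It is therefore optimal up to a constant factor, even among models designed with full knowledge of the constraints. Part (a) shows that choosing carefully among equilibria does not help. The last sentence of the theorem covers the linear models $\{M\gamma:\gamma\ge0\}$ of [1]. If the columns of $M\ge0$ have spread at most $B$, such a model needs more than $N^{2k}$ parameters to escape the bound.

The condition on $m$ is also sharp, because with fewer constraints a model can list enough small groups outright.

**Proposition 1.** *For $m$ constraints and $\beta\in[1/B,1]$, there is a model with spread at most $B$ and at most $m(2e/\beta)^{\lceil m/B\rceil}$ nonzero elements such that, for $R=1/\sqrt\epsilon$, every $R\epsilon$-approximate equilibrium violates at most $\beta m$ constraints by more than $G\sqrt\epsilon+\epsilon$. The number of nonzero elements is at most $N^{2k}$ whenever $\beta\le1/10$, $N\ge B^3$ and*

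$$m\le\frac{Bk\log N}{3\log(1/\beta)}.$$

*Proof.* See Appendix B. □

Thus the unavoidable violation at level $\beta$ passes from zero to order $\Delta$ when $m$ is of order $Bk\log N/\log(1/\beta)$.

Finally, the range $\beta\ge1/B$ in Theorem 1 is optimal up to a factor of four. Suppose that $z$ equals $1$ on a set of mass $1/(4B)$ and $-1$ elsewhere. By Cauchy–Schwarz, every multiplier of spread at most $B$ has $\langle\lambda,z\rangle\le0$, so this violation goes undetected.

## Broader Impact

These results say how the size of a multiplier model limits the fraction of groups or queries that can be treated badly. They concern stochastic classifiers, and each constraint is evaluated in expectation over the classifier's randomness. They give no useful bound on individual constraints in a set of mass much below $1/B$, which may include the rare groups that most need protection. The lower bound is a worst-case statement, its constants are far from those of the upper bound, and we have not evaluated ranked products experimentally.

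## References

[1] H. Narasimhan, A. Cotter, Y. Zhou, S. Wang, and W. Guo. Approximate heavily-constrained learning with Lagrange multiplier models. In *NeurIPS*, 2020.

[2] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. In *ICML*, 2018.

[3] A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. In *ALT*, 2019.

[4] M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *ICML*, 2018.

[5] U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[6] I. Boero, I. Hounie, L. F. O. Chamon, and A. Ribeiro. Everywhere learning: Artificial intelligence with pointwise constraints. *arXiv:2606.01557*, 2026.

[7] I. Boero, J. Nixon, and A. Ribeiro. Learning samples importance: Parameterizing dual variables in everywhere learning. *arXiv:2609.36310*, 2026.

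[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[9] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

[10] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In *FOCS*, 2008.

[11] J. R. Lee. Covering the large spectrum and generalized Riesz products. *SIAM Journal on Discrete Mathematics*, 2017. arXiv:1508.07109.

[12] T. F. Bloom. A quantitative improvement for Roth's theorem on arithmetic progressions. *Journal of the London Mathematical Society*, 2016.

[13] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

[14] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

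[15] T. Watson. Advice lower bounds for the dense model theorem. In *STACS*, 2013.

[16] G. Blanc, A. Hayderi, C. Koch, and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In *FOCS*, 2024.

[17] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 2014.

[18] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

[19] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[20] B. T. Polyak. A general method for solving extremal problems. *Doklady Akademii Nauk SSSR*, 1967.

[21] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs

We use three immediate properties of $\operatorname{top}_p$, which hold up to null sets.

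- The function $p\operatorname{top}_p(W)$ is non-decreasing in $p$.
- If $E=\{W>\tau\}$ has mass $p>0$, then $\operatorname{top}_p(W)=\mathbf 1_E/p$.
- For increasing $\psi$, $\operatorname{top}_p(W)$ maximizes $\langle w,\psi(W)\rangle$ over all $w$ with mean one and $0\le w\le1/p$.

### Proof of Lemma 1

Let $L=\log B$. Equation 3 gives $a\le1/2$ and $r^2\le kL$. Let $V(\beta)=\sup\{v:\mathcal D(z\ge v)\ge\beta\}$ be the decreasing rearrangement of $z$, so that

$$\mathcal D(z\ge V(\beta))\ge\beta,\qquad \operatorname{CVaR}_\beta(z)=\frac1\beta\int_0^\beta V(\alpha)\,d\alpha .$$

For one random product $W$, define $\Psi(W)=\sup_{1/B\le p\le1}\langle\operatorname{top}_p(W),z\rangle$.

**Step 1: the far tail.** We show, by Maurey's argument, that with probability at least $1/2$,

$$\operatorname{CVaR}_{1/B}(z)\le\Psi(W)+4L/r. \tag{9}$$

Let $\lambda=\operatorname{top}_{1/B}(W)$, $w=\operatorname{top}_{1/B}(z)$, $\bar f=\frac1k\sum_jf_j$ and $\xi=\bar f-z$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,

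$$\bar f-a\le\frac{\log W}{ka}\le\bar f .$$

The maximizing property of $\lambda$ now gives $\langle\lambda,\bar f\rangle\ge\langle w,\bar f\rangle-a$. Together with the maximizing property of $w$, this yields

$$0\le\langle w,z\rangle-\langle\lambda,z\rangle\le a+\langle\lambda,\xi\rangle-\langle w,\xi\rangle .$$

The last term has expectation zero, because $w$ is not random. By Jensen's inequality, the bound $\lambda\le B$ and Hoeffding's lemma, every $s>0$ satisfies

$$\exp\big(s\,\mathbb E\langle\lambda,\xi\rangle\big)\le\mathbb E\langle\lambda,e^{s\xi}\rangle\le Be^{s^2/(2k)}.$$

Optimizing over $s$ gives $\mathbb E\langle\lambda,\xi\rangle\le\sqrt{2L/k}\le\sqrt2L/r$. Also $a\le L/(2r)$. The non-negative gap $\langle w,z\rangle-\langle\lambda,z\rangle$ thus has expectation at most $2L/r$, and Markov's inequality proves Equation 9.

**Step 2: moderate percentiles.** Fix $\beta$ with $6B^{-2/3}\le\beta\le1$, and put $v=V(\beta)$ and $u=3\log(e/\beta)/r$. We show that with probability at least $1/B$,

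$$V(\beta)\le\Psi(W)+u. \tag{10}$$

Let $M(y)=(1+ay)^k$ and $K=B^{1/3}$. Fix $x$, and abbreviate $z(x)$ to $z$. Independence gives $\mathbb EW(x)=M(z)$. Moreover,

$$\mathbb E(1+af(x))^2\le1+2az+a^2\le\frac{(1+az)^2}{1-a^2},$$

where the second inequality is equivalent to $a^2(z+a)^2\ge0$. Since $(1-a^2)^{-k}\le e^{4ka^2/3}\le K$, it follows that $\mathbb EW(x)^2\le KM(z)^2$.

Draw $\tau$ uniformly from $[0,KM(v)]$, independently of $W$, and let $E=\{W>\tau\}$. With $Y=W(x)/(KM(v))$, we have $\Pr[x\in E]=\mathbb E\min\{1,Y\}$.

If $z\ge v$, then $\mathbb EY\ge1/K$, and Cauchy–Schwarz gives

$$\Pr[x\in E]\ge\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}\ge\frac{\mathbb EY}{1+K\,\mathbb EY}\ge\frac1{2K}. \tag{11}$$

On $[-1,1]$, the derivative of $\log M$ is at least $ka/(1+a)\ge r/3$. So if $z=v-u-y$ with $y>0$, then

$$y\Pr[x\in E]\le y\,\mathbb EY\le\frac{y\,e^{-r(u+y)/3}}{K}\le\frac\beta{eK}\cdot\frac3{er}\le\frac{\beta u}{e^2K}. \tag{12}$$

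Now define the truncated payoff $\phi=\min\{z,v\}-v+u$, and let $Z=\langle\mathbf 1_E,\phi\rangle$. The function $\phi$ equals $u$ on $\{z\ge v\}$, a set of mass at least $\beta$. It is negative only at points covered by Equation 12, where it equals $-y$. Therefore

$$\mathbb EZ\ge\Big(\frac12-\frac1{e^2}\Big)\frac{\beta u}K\ge\frac{\beta u}{3K}\ge\frac{2u}B .$$

The truncation ensures that $Z\le u\,\mathcal D(E)\le u$. Consequently $\Pr[Z>u/B]\ge1/B$. On this event, $p=\mathcal D(E)$ exceeds $1/B$, and

$$\langle\operatorname{top}_p(W),z\rangle=\frac{\langle\mathbf 1_E,z\rangle}{p}\ge v-u+\frac Zp>v-u .$$

This implies Equation 10, which is a statement about $W$ alone.

**Step 3: combining the levels.** At most $L$ integers $i\ge0$ satisfy $e^{-i}\ge6B^{-2/3}$. Consider Equation 10 at each such level $\beta=e^{-i}$, together with Equation 9. Each of these events fails for all $J$ products with probability at most $e^{-J/B}$. So with the probability stated in the lemma, each holds for some product. Assume this, and let $\Psi^*$ be the largest value of $\Psi(W)$ among the $J$ products.

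Put $\beta_1=6eB^{-2/3}$. If $1/B\le\beta\le\min\{1,\beta_1\}$, then $4L\le6\log(6e/\beta)$. Since $\operatorname{CVaR}_\beta\le\operatorname{CVaR}_{1/B}$, Equation 9 gives

$$\operatorname{CVaR}_\beta(z)\le\Psi^*+\frac{6\log(6e/\beta)}r. \tag{13}$$

Now let $\beta_1<\beta\le1$. For $\alpha\in[\beta_1,\beta]$, choose $i$ with $\alpha/e<e^{-i}\le\alpha$. Equation 10 gives

$$V(\alpha)\le V(e^{-i})\le\Psi^*+\frac{3\log(e^2/\alpha)}r\le\Psi^*+\frac{6\log(6/\alpha)}r .$$

We have $\beta\operatorname{CVaR}_\beta(z)=\beta_1\operatorname{CVaR}_{\beta_1}(z)+\int_{\beta_1}^\beta V(\alpha)\,d\alpha$. Bound the first term by Equation 13 at $\beta_1$, and the second by the last display. The identity $\int_0^y\log(6/\alpha)\,d\alpha=y\log(6e/y)$ then gives Equation 13 for this $\beta$ as well.

**Step 4: rounding $p$.** Round any $p\in[1/B,1]$ up to the nearest $p'\in P$. Then $\operatorname{top}_{p'}(W)$ equals $(p/p')\operatorname{top}_p(W)$ plus a non-negative function of mean $1-p/p'\le1/k$. Since $|z|\le1$, we get $\Psi^*\le\widehat\Phi+2/k\le\widehat\Phi+2/r$. The lemma follows from Equation 13 and $6e^{4/3}<23$. □

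### Proof of Theorem 1

The first part is the argument of [1, 2]. A feasible $\theta$ has $\mathcal L(\theta,\lambda')\le g(\theta)$ for all $\lambda'\ge0$. By Equation 2, every multiplier $\lambda'$ available in the game therefore satisfies

$$g(\mu)+R\langle\lambda',z_\mu\rangle\le g^\star+R\epsilon .$$

Taking $\lambda'=0$ bounds $g(\mu)$. Since $g^\star-g(\mu)\le G$, we also obtain

$$\langle\lambda',z_\mu\rangle\le G\sqrt\epsilon+\epsilon=\epsilon'. \tag{14}$$

This proves Equation 5.

Fix a nonzero $\lambda\in\Lambda$. Apply Lemma 1 to $z_\mu/H$ on $(\mathcal X,\mathcal D_\lambda)$, with $J$ large enough that the stated probability is positive. This gives a ranked product $w$ for $\mathcal D_\lambda$ such that, for all $\beta\in[1/B,1]$,

$$\operatorname{CVaR}_\beta(z_\mu;\mathcal D_\lambda)\le\frac{\langle\lambda w,z_\mu\rangle}{\|\lambda\|_1}+\frac{6H\log(23/\beta)}r .$$

Since $\lambda w\in\Lambda[k,B]$, Equation 14 yields Equation 6. Taking $\Lambda=\{0,1\}$ gives Equation 7. □

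For the first bound in Equation 8, take $\beta$ equal to its right-hand side, if that is at most one. For the second, let $\beta=\mathcal D(z_\mu>0)$. If $\beta<1/B$, use $|z_\mu|\le H$. Otherwise, use $\|(z_\mu)_+\|_1=\beta\operatorname{CVaR}_\beta(z_\mu)$ and $6\beta\log(23/\beta)\le19$.

### Proof of Theorem 2

Fix a feasible $\theta$. By the regret bound, some round satisfies $\mathbb E_{\mu_t}c_t-c_t(\theta)<\epsilon$. In a round that is not accepted, $\mathbb E_{\mu_t}c_t>\epsilon$ and $c_t(\theta)\le0$. The round in question is therefore accepted, and $g(\mu_t)<g(\theta)+G\epsilon$. The returned distribution does at least as well. Taking the infimum over feasible $\theta$ proves the optimality claim.

Next, apply Lemma 1 to $z_{\mu_t}/H$ in each round, conditionally on the past. By a union bound, its conclusion holds in all rounds with probability at least $1-\delta$. In an accepted round, $\widehat\Phi\le\epsilon$, which proves the tail bound. □

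## B Proofs for the Lower Bound

### Proof of Theorem 3

Write $\ell=\log(1/\beta)$, $L=\log B$, $d=\log N$ and $n=m/B$. Taking $C\ge2$, we have $2<\ell\le L\le d$, $d\ge4$ and $n\ge Ckd/\ell$. Define

$$q=\lceil\ell/16\rceil,\qquad b=\lceil(576r/q)^2\rceil,\qquad s=qb,\qquad t=\frac1{8\sqrt b}.$$

Then $\ell/16\le q\le\ell$, $st\ge72r$ and $st^2=q/64$. Since $b\le1+(9216r/\ell)^2$, a small absolute constant $c$ ensures that $\Delta\le t/8$. The same inequality gives $b\le AkL/\ell$ with $A=1+9216^2$. Hence

$$\frac bn\le\frac AC,\qquad\frac{kd}{nq}\le\frac{16}C,\qquad s\le AkL,\qquad\frac sm\le\frac{A\ell\beta}C\le\frac{A\sqrt\beta}C. \tag{15}$$

Because $N\ge(kB)^C$ and $kB\ge10$, a large absolute constant $C$ also ensures that

$$N\ge1600,\qquad s\le N^{1/4},\qquad144\sqrt{bL}\le N^{1/4}. \tag{16}$$

Let $X_j(x)$, for $j\in[N]$ and $x\in[m]$, be independent uniform signs. We call $X_j$ a *row*. Set $\Theta=\{0,1,\dots,N\}$ and

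$$h(0;x)=-1,\qquad h(j;x)=\frac{X_j(x)-t}2\quad(j\ge1).$$

Call $\lambda\ge0$ *admissible* if $\|\lambda\|_1=1$ and $\|\lambda\|_2^2\le B$.

**Step 1: no admissible multiplier correlates strongly with many rows.** We claim that, with probability at least $0.9$, every admissible $\lambda$ and every nonempty $I\subseteq[N]$ satisfy

$$\sum_{j\in I}\langle\lambda,X_j\rangle\le3\sqrt{|I|L}+2|I|\sqrt{\frac{4+\log(N/|I|)}n}. \tag{17}$$

Fix $I$ of size $i$. Let $Y=i^{-1/2}\sum_{j\in I}X_j$ and $U=(Y-\sqrt{2L})_+$. Hoeffding's inequality gives $\Pr[U(x)>u]\le e^{-u^2/2}/B$ for $u\ge0$. Therefore

$$\mathbb Ee^{U(x)^2/4}\le1+\frac1B\int_0^\infty\frac u2e^{-u^2/4}\,du=1+\frac1B .$$

The values $U(x)$ are independent, and $(1+1/B)^m\le e^n$. So for $y>0$, we have $\sum_xU(x)^2\le4(n+y)$ except with probability $e^{-y}$. When this holds, Cauchy–Schwarz gives, for every admissible $\lambda$,

$$\langle\lambda,Y\rangle\le\sqrt{2L}+\sqrt B\,\|U\|_2\le\sqrt{2L}+2\sqrt{1+y/n}\le3\sqrt L+2\sqrt{y/n}.$$

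Taking $y=i(4+\log(N/i))$ gives Equation 17 for $I$. There are at most $(eN/i)^i$ sets of size $i$, so the total failure probability is at most $\sum_{i\ge1}e^{-3i}<0.1$.

**Step 2: every mixture of a typical tuple of rows has a large tail.** Call $(j_1,\dots,j_s)\in[N]^s$ *regular* if its entries are distinct and, for every probability vector $w\in\mathbb R^s$,

$$\sum_{i=1}^s w_iX_{j_i}(x)\ge2t\quad\text{for more than }\beta m\text{ values of }x. \tag{18}$$

Let $\sigma_1,\dots,\sigma_s$ be independent uniform signs, and split $[s]$ into $q$ blocks of length $b$. On a block $I$, the sum $Y_I=\sum_{i\in I}w_i\sigma_i$ is symmetric and satisfies

$$\mathbb EY_I^4\le3(\mathbb EY_I^2)^2,\qquad \mathbb EY_I^2\ge\frac1b\Big(\sum_{i\in I}w_i\Big)^2.$$

The Paley–Zygmund inequality applied to $Y_I^2$ gives

$$\Pr\Big[Y_I\ge\frac1{4\sqrt b}\sum_{i\in I}w_i\Big]\ge\frac{(15/16)^2}6>\frac17 .$$

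This also holds trivially if $w$ vanishes on $I$. Since the blocks are independent,

$$\Pr\Big[\sum_iw_i\sigma_i\ge2t\Big]\ge7^{-q}\ge\beta+\frac{\beta^{1/4}}{15}.$$

For $q=1$, the last inequality follows from $\beta\le1/10$. For $q\ge2$, it follows from $q\le\ell/8$, which gives $7^{-q}\ge\beta^{1/4}$.

We now use the following bound [22, Theorem 8.3.23]. For a class of sets of VC dimension $D\ge1$ and $m$ independent samples, the expected supremum of the difference between empirical and true probabilities is at most $C_0\sqrt{D/m}$, where $C_0$ is absolute.

Halfspaces in $\mathbb R^s$ have VC dimension $s+1$. By Equation 15, the bound is at most $\beta^{1/4}/150$ for large $C$. Markov's inequality then shows that a fixed tuple with distinct entries is regular with probability at least $0.9$.

At most a fraction $s^2/N\le1/40$ of all tuples have a repeated entry. The expected fraction of irregular tuples is thus at most $1/8$. With probability at least $3/4$, at least half of the tuples are regular.

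Fix a matrix $X$ for which this holds and Equation 17 also holds. This fixes the constraints, independently of the multiplier model.

**Step 3: one multiplier detects very few tuples.** Fix an admissible $\lambda$, and draw $(j_1,\dots,j_s)$ uniformly from $[N]^s$. We claim that

$$\Pr\Big[\text{the }j_i\text{ are distinct and }\sum_i\langle\lambda,X_{j_i}\rangle>\frac{st}2\Big]\le2N^{-3k}. \tag{19}$$

Rank the rows in decreasing order of $\langle\lambda,X_j\rangle$, breaking ties arbitrarily. The ranks $\rho_i$ of the sampled rows are independent and uniform on $[N]$. Call a row *heavy* if its rank is at most $\sqrt N$.

The probability of sampling heavy rows at least $12k$ times is at most $(s/\sqrt N)^{12k}\le N^{-3k}$. Also, since $\mathbb E\sqrt{N/\rho_i}\le2$, Markov's inequality gives

$$\Pr\Big[\sum_i\log(N/\rho_i)>2s+6kd\Big]\le2^se^{-s-3kd}\le N^{-3k}.$$

Suppose that neither event occurs and that the $j_i$ are distinct.

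The heavy rows contribute at most $12k$ to the sum in Equation 19, since each contributes at most one. By Equation 17, for large $C$ they also contribute at most

$$3\sqrt{12kL}+24k\sqrt{2d/n}\le3\sqrt{12kL}+24\sqrt{2k\ell/C}\le12\sqrt{kL}.$$

Their total is therefore at most $12r\le st/6$.

Next, apply Equation 17 to the $\rho$ highest-ranked rows. It shows that the row of rank $\rho$ contributes at most

$$3\sqrt{L/\rho}+2\sqrt{(4+\log(N/\rho))/n}.$$

By Cauchy–Schwarz, the sampled rows that are not heavy contribute in total at most

$$\frac{3s\sqrt L}{N^{1/4}}+2\sqrt{\frac{s(6s+6kd)}n}=st\left(\frac{24\sqrt{bL}}{N^{1/4}}+2\sqrt{\frac{384b}n+\frac{384kd}{nq}}\right).$$

By Equations 15 and 16, this is at most $st/3$ for large $C$. Adding the two contributions proves Equation 19.

**Step 4: the equilibria.** Let $\Lambda$ be a model as in the theorem. Choose at most $N^{2k}$ of its normalized multipliers that approximate all the others within $\Delta$. Each is admissible. Since $2N^{-k}<1/2$, Equation 19 and a union bound give a regular tuple with $\sum_i\langle\lambda,X_{j_i}\rangle\le st/2$ for every chosen $\lambda$.

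Let $S$ be the set of its entries, and let $\mu_S$ be uniform on $S$. Every chosen multiplier has $\langle\lambda,z_{\mu_S}\rangle\le-t/4$. Since $|z_{\mu_S}|\le1$ and $\Delta\le t/8$, it follows that

$$\langle\lambda,z_{\mu_S}\rangle\le0\quad\text{for all }\lambda\in\Lambda. \tag{20}$$

Equation 20 extends to non-negative combinations, and it is the only property of the model, besides $0\in\Lambda$, used below.

For (a), let $g(\theta)=\mathbf 1\{\theta\notin S\}$, and let $(\mu,\pi)$ be a $\Delta$-approximate equilibrium. By Equation 20,

$$\inf_\theta\mathbb E_{\lambda\sim\pi}\mathcal L(\theta,\lambda)\le\mathbb E_{\lambda\sim\pi}\mathcal L(\mu_S,\lambda)\le0 .$$

Taking $\lambda=0$ in Equation 2 gives $\mu(\Theta\setminus S)=g(\mu)\le\Delta$. Apply Equation 18 to $\mu$ conditioned on $S$. For more than $\beta m$ constraints,

$$z_\mu(x)\ge(1-\Delta)\frac t2-\Delta\ge\frac t4>\Delta .$$

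For (b), let $g=0$. By Equation 20, $\mu_S$ and the zero multiplier form an exact equilibrium. By Equation 18, $z_{\mu_S}\ge t/2>\Delta$ on more than $\beta m$ constraints. □

### Proof of Proposition 1

Let $n=\lceil m/B\rceil$ and $w=\min\{m,\lceil n/\beta\rceil\}$. Arrange the constraints on a cycle. The model consists of zero and the normalized indicators of all $n$-element subsets of windows of $w$ consecutive constraints. Its spread is $m/n\le B$, and it has at most $m\binom wn\le m(2e/\beta)^n$ nonzero elements.

Suppose that $E=\{z_\mu>G\sqrt\epsilon+\epsilon\}$ has more than $\beta m$ elements. If $w=m$, then $|E|\ge n$. Otherwise, an average window contains $w|E|/m>n$ elements of $E$. In both cases, some nonzero multiplier of the model is supported in $E$. This contradicts Equation 14, whose derivation applies to any model.

Finally, under the additional conditions of the proposition, write $\ell=\log(1/\beta)$. Then $\log(2e/\beta)\le2\ell$ and $1\le\ell\le\log B$, so

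$$\log m+n\log(2e/\beta)\le\log B+\frac mB+2\ell\Big(\frac mB+1\Big)\le3\log B+\frac{3\ell m}B\le2k\log N .\qquad\square$$
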